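# On the frontier between serial dependence and a drifting probability in trade/no trade sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a time-varying trade probability must move in order to account for the persistence of a binary sequence. The null hypothesis is independence, with probabilities whose mean squared increment is at most $v$ and which are otherwise arbitrary. The alternatives are all positively correlated two-state Markov chains, and all processes in a neighborhood of each of them. For these alternatives the frontier of detection is $v^*=2\gamma(1)-4\gamma(2)+4\gamma(3)-\cdots$, where $\gamma$ is the autocovariance function. Below $v^*$ an explicit test is consistent. Above $v^*$ no test has asymptotic power beyond its level, because the dependent sequence has exactly the law of independent trials with a drift of that size. For chains with mean $1/2$ the transition has width $n^{-2/5}$, and we obtain the exact power envelope across it.

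*JEL Classification:* C12; C22; C58.

## 1 Introduction

A recurring difficulty in time series econometrics is that a changing level and a genuine memory leave similar traces in the data; see Diebold and Inoue (2001) or Mikosch and Stărică (2004). For discrete outcomes this is the problem of true versus spurious state dependence of Heckman (1981). Raïssi (2022) raised it for the trade/no trade sequence $(a_t)$ of an illiquid stock. He showed that a non-constant $P(a_t=1)$ distorts the dependence plots, and proposed a correction for probabilities that are piecewise Lipschitz in rescaled time.

Any such correction leaves a question open. Dependence that survives the removal of a smooth trend could still be produced by a less regular probability. One would like to know the smallest drift that explains the data, and a test that rules out every smaller one.

The closest statistical results give sufficient conditions or rates. Wang, Brown, Cai and Levine (2008) found the rate at which a rough mean impairs variance estimation. Wei, Xie and Rahnev (2021) bound the estimation error of autoregressive coefficients under a background of bounded variation. Liu, Hao, Niu, Xiao and Ding (2025) built a portmanteau test that tolerates frequent mean shifts.

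For Gaussian series, the smallest signal compatible with a given spectrum comes from the canonical decomposition of Tiao and Hillmer (1978). This argument does not extend to binary data. There, all $2^n$ joint probabilities must be reproduced by a drift confined to $[0,1]$, and the Gaussian answer can be wrong (Section 2.2).

Exact representations of dependent sequences by conditionally independent ones are known in information theory. Gray (1970) found when a symmetric Markov chain is the output of a binary symmetric channel; see also Hajek and Berger (1987) and Krishnamachari (2026). These results concern the range of the probabilities rather than their variation. In continuous time, the preprint arXiv:2612.26908 represents the exponential Hawkes process as a Cox process.

In this paper the frontier is found exactly, for persistence of any strength. The main step is a construction that turns a persistent binary process into independent trials whose probabilities have bounded alternating sums. It implies that no feature of the data, linear or not, can rule out more drift than one alternating sum of the dependence plot. We then find the optimal power at the frontier for symmetric chains. To our knowledge the frontier and the power envelope are both new.

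Section 2 contains the framework, the test and the main results. Section 3 gives numerical values and Section 4 concludes. The proofs follow the references.

## 2 The theoretical framework and main results

We observe $a_1,\dots,a_n\in\{0,1\}$. For $p\in[0,1]^n$, let $P_p$ be the law of independent trials with $P(a_t=1)=p_t$, and put
$$V(p)=\sum_{t=2}^n(p_t-p_{t-1})^2 .$$

**Assumption 1** (Null hypothesis $H_0(v)$). *The observations have law $P_p$ for some $p$ with $V(p)\le nv$.*

A fixed piecewise Lipschitz probability has $V(p)=O(1)$, and each additional break adds at most 1. The bound $v$ may depend on $n$.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For a given alternative law, the *power envelope* $\beta_n(v)$ is the largest power among all randomized tests of level $\alpha$ on $H_0(v)$. These tests may use full knowledge of the alternative.

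For a stationary sequence with absolutely summable autocovariances $\gamma(h)$, define
$$v^*=2\Big\{\gamma(0)-\gamma(1)-\sum_{h\in\mathbb Z}(-1)^h\gamma(h)\Big\}=2\gamma(1)-4\sum_{h\ge2}(-1)^h\gamma(h).\tag{1}$$
A *persistent chain* is a Markov chain with
$$P(a_{t+1}=1\mid a_t)=q+\rho a_t,\qquad 0<q<q+\rho<1 .$$
Its stationary mean is $\mu=q/(1-\rho)$, and (1) becomes
$$v^*(q,\rho)=2\mu(1-\mu)\,\frac{\rho(1-\rho)}{1+\rho}.\tag{2}$$

### 2.1 A test that is valid for any shape of the drift

**Assumption 2** (Kernel and bandwidth). *The function $k$ is even, infinitely differentiable and compactly supported, with $\int k^2=1$. The bandwidth satisfies $L\to\infty$ and $L\le\sqrt n$.*

Let $k_j$ be proportional to $k((j-1/2)/L)$, with $\sum_jk_j^2=1$. By symmetry $\sum_j(-1)^jk_j=0$. Put $w_h=\sum_jk_jk_{j+h}$ and
$$T_n=\sum_{t=2}^n(a_t-a_{t-1})^2-2\sum_{s,t=1}^n(-1)^{s-t}w_{s-t}\,a_sa_t .$$
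Under $P_p$ the first sum estimates $V(p)$ plus twice the total Bernoulli variance. The second sum removes at least that variance.

To studentize, let $M=\lceil\log L\rceil$ and, for $1\le i,j\le n/M$, set
$$X_j=M^{-1/2}\sum_{t=(j-1)M+1}^{jM}(-1)^ta_t,\qquad \hat\tau^2=8M^2\sum_{i\ne j}w_{(i-j)M}^2X_i^2X_j^2+\frac{nL}{M}.$$
The *alternating test* rejects $H_0(v)$ when $T_n>nv+z_\alpha\hat\tau$.

**Proposition 2.1.**

*(i) Under Assumption 2, for any sequence $v_n\ge0$,*
$$\limsup_{n\to\infty}\ \sup_{V(p)\le nv_n}P_p\big(T_n>nv_n+z_\alpha\hat\tau\big)\le\alpha .$$

*(ii) For every stationary ergodic alternative with absolutely summable autocovariances, $\beta_n(v)\to1$ if $0\le v<v^*$.*

### 2.2 The exact frontier

We now show that part (ii) cannot be improved. Write a past as $\omega=(\omega_0,\omega_1,\dots)$, where $\omega_0$ is the most recent value. For a function $H$ of the past and $\theta\in(0,1)$, set
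$$\operatorname{var}_jH=\sup\{|H(\omega)-H(\omega')|:\ \omega_i=\omega_i'\text{ for }i<j\},$$
$$|H|_\theta=\sup_{j\ge0}\theta^{-j}\operatorname{var}_jH,\qquad \|H\|_\theta=\sup|H|+|H|_\theta .$$

**Theorem 2.2.** *Let $G^0(\omega)=q+\rho\omega_0$ define a persistent chain. There are $\theta,\delta,C>0$, depending only on $(q,\rho)$, with the following property. Suppose that for $0\le t<n$,*
$$P(a_{t+1}=1\mid a_t,a_{t-1},\dots)=G_t(a_t,a_{t-1},\dots),\qquad\|G_t-G^0\|_\theta\le\delta .\tag{3}$$
*Then the law of $(a_1,\dots,a_n)$ is exactly the mixture of the laws $P_p$ over a random $p\in(0,1)^n$ that satisfies*
$$\max_{t\le n}\Big|\sum_{s=1}^t(-1)^s(p_s-Ea_s)\Big|\le C\quad\text{almost surely.}\tag{4}$$

For the stationary chain itself the drift is explicit. Let $x_-<x_+$ be the roots of
$$\Pi(x)=x^2-\Big(q+\frac{1+\rho}2\Big)x+\frac q2 .$$
Let $(x_t)$ be the stationary Markov chain on $\{x_-,x_+\}$ with $E(x_{t+1}\mid x_t)=q+\rho x_t$. Then
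$$p_t=\frac{x_t+x_{t+1}-q}{1+\rho}.\tag{5}$$
When $\mu=1/2$, this is the classical insertion of a hidden binary variable between two neighbors (Wyner, 1975), and the smallest value of $p_t$ is Gray's critical distortion.

Theorem 2.2 needs neither symmetry nor the Markov property. For every finite order, condition (3) holds on an open set of Markov chains of that order.

**Theorem 2.3.** *Consider any of the following alternatives.*

*(a) The sequence is stationary and satisfies (3) with $G_t=G$, for some persistent chain $G^0$. Here $v^*$ is given by (1).*

*(b) The sequence is a Markov chain with coefficients $q(t/n)$ and $\rho(t/n)$. These functions are piecewise Lipschitz, with values in a compact subset of $\{0<q<q+\rho<1\}$. Here $v^*=\int_0^1v^*(q(u),\rho(u))\,du$.*

*(c) The sequence is a stationary persistent chain with fixed mean, $\rho=\rho_n\to0$ and $\sqrt n\rho_n\to\infty$. Here $v^*$ is given by (2).*

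*Then*
$$\beta_n(v_n)\to1\ \text{ if }\ \limsup v_n/v^*<1,\qquad \beta_n(v_n)\to\alpha\ \text{ if }\ \liminf v_n/v^*>1 .$$
*In the first case the alternating test is consistent under Assumption 2, provided that $L=o(n\rho_n^2)$ in (c).*

Some restriction on the alternative is necessary. Put $\chi_t=2a_t-1$, and consider the stationary process in which the products $\chi_t\chi_{t-1}\chi_{t-2}$ are iid innovations with mean $\epsilon\in(0,1/4)$. Its only nonzero autocovariances are $\gamma(\pm3j)=\epsilon^{2j}/4$, so $v^*=\epsilon^2/(1+\epsilon^2)$. Now consider the average of
$$(\chi_{t-1}-\chi_{t-2})\,\chi_t\,(\chi_{t+1}-\chi_{t+2}).$$
It tends to $\epsilon+\epsilon^3$ for this process. Under $H_0(v)$ it has mean at most $4v$ and variance $O(1/n)$. The process is therefore detectable for every $v\le\epsilon/4$, a range that extends beyond $v^*$.

### 2.3 The power at the frontier

For a stationary persistent chain, put
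$$F=\mu(1-\mu)\frac{1-\rho}{1+\rho},\qquad B=\frac{\rho F}{(1+\rho)^2},\qquad d(\kappa)=\Big(\frac{\kappa^{5/2}}{15\pi F^2\sqrt{2B}}\Big)^{1/2}.$$

**Theorem 2.4.** *Fix a stationary persistent chain and $\kappa>0$. Then*
$$\liminf_{n\to\infty}\beta_n\big(v^*-\kappa n^{-2/5}\big)\ \ge\ \Phi\big(d(\kappa)-z_\alpha\big),$$
*and alternating tests with $L=n^{1/5}$ come arbitrarily close to this bound. If $\mu=1/2$, then for every $\rho\in(0,1)$,*
$$\lim_{n\to\infty}\beta_n\big(v^*-\kappa n^{-2/5}\big)=\Phi\big(d(\kappa)-z_\alpha\big).$$

The rate is thus $n^{-2/5}$, even though the alternative is one fully known Markov chain. The optimal lag window turns out to be the quadratic spectral window of Priestley (1962) and Andrews (1991). The variational problem that produces it is of the kind met in sharp Gaussian signal detection (Ermakov, 1990). The difficulty here is to realize its solution by independent binary trials, at a fixed distance from independence.

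## 3 Numerical illustration

Table 1 evaluates (2) and (5) for a stock that trades on half of the days. A lag-one correlation of $0.1$ can be reproduced only by a probability whose daily change has root mean square at least $0.20$.

The frontier is not monotone in $\rho$, since a very persistent chain is itself close to a step function. Its maximum over all persistent chains is $(3-2\sqrt2)/2$, reached at $\mu=1/2$ and $\rho=\sqrt2-1$.

For comparison, the simple difference statistic $\sum_t(a_t-a_{t-1})(a_{t+1}-a_{t+2})$ also has mean at most $V(p)$ under $P_p$. Under the chain its mean per observation is $\mu(1-\mu)\rho(1-\rho)^2=(1-\rho^2)v^*/2$. Comparing it with $nv$ therefore covers less than half of the detectable range.

## 4 Conclusion

For persistent chains and the processes near them, dependence and drift can be separated exactly up to the level $v^*$, which is read from the dependence plot. Beyond that level the two explanations can produce the same distribution.

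The results have three limits. The neighborhood in Theorem 2.2 is not given numerically, and it requires a rapidly decaying memory. Negatively correlated chains are not covered by Theorem 2.3. For $\mu\ne1/2$ the frontier is exact, but we do not prove that the power in Theorem 2.4 is optimal.

## Proofs

Constants $C$ do not depend on $n$ or $p$. We call $p$ *balanced* if the sums $\sum_{s\le t}(-1)^sp_s$ are bounded by such a constant.

### Proof of Proposition 2.1

Let $W$ be the $n\times n$ matrix with entries $(-1)^{s-t}w_{s-t}$. We have $w_0=1$, $|w_h|\le1$ and $|w_{h+1}-w_h|\le C/L$. Also $w_h=0$ for $|h|>CL$, so $\|W\|\le CL$. The matrix $W$ is positive semidefinite, because
$$D(p):=p'Wp=\sum_{j\in\mathbb Z}\Big(\sum_{t=1}^nk_{t-j}(-1)^tp_t\Big)^2.\tag{6}$$
If $p$ is balanced, summation by parts bounds each inner sum by $CL^{-1/2}$. Hence
$$D(p)\le Cn/L\quad\text{for balanced }p.\tag{7}$$

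Put $\varepsilon_t=a_t-p_t$ and $\sigma_t^2=p_t(1-p_t)$. Under $P_p$, the variable $\sum(a_t-a_{t-1})^2-2\sum\varepsilon_t^2$ has mean $V(p)+O(1)$ and variance $O(n)$. Moreover $\operatorname{Var}(p'W\varepsilon)\le|Wp|^2\le CLD(p)$. So, uniformly in $p$, and also when $L$ is fixed,
$$T_n=V(p)-2D(p)+Z_n+O_P\big(\sqrt n+\sqrt{LD(p)}\big),\tag{8}$$
where $Z_n=-2\sum_{s\ne t}W_{st}\varepsilon_s\varepsilon_t$ is centered, with variance
$$\tau^2(p)=8\sum_{s\ne t}w_{s-t}^2\sigma_s^2\sigma_t^2\le CnL .$$

A joint cumulant of $r$ products $\varepsilon_s\varepsilon_t$ vanishes unless the pairs form a connected multigraph with all degrees at least two. Such a graph has at most $r$ vertices. Therefore
$$|\operatorname{cum}_r(Z_n)|\le C_r\,nL^{r-1}=o\big((nL/M)^{r/2}\big),\qquad r\ge3 .\tag{9}$$

Next, $E_pX_j^2$ is the average of $\sigma_t^2$ over block $j$, plus $(E_pX_j)^2$. The Lipschitz bound on $w$ gives
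$$E_p\hat\tau^2\ge\tau^2(p)+nL/M-O(nM).$$
For balanced $p$ we have $(E_pX_j)^2\le C/M$, so $E_p\hat\tau^2=\tau^2(p)+O(nL/M)$.

Changing one block changes $\hat\tau^2$ by at most $CLM^3$. By the Efron-Stein inequality, its standard deviation is $O(L\sqrt nM^{5/2})=o(nL/M)$. With $s_n^2=\tau^2(p)+nL/M$, we obtain
$$\hat\tau^2\ge s_n^2(1-o_P(1))\ \text{ for all }p,\qquad \hat\tau^2=\tau^2(p)+o_P(nL)\ \text{ for balanced }p.\tag{10}$$

(i) Take any sequence of vectors $p$ with $V(p)\le nv_n$. Since $-2D+y\sqrt{LD}\le y^2L/8$ for every real $y$, (8) gives
$$T_n-nv_n\le Z_n+O_P(\sqrt n+L)=Z_n+o_P(s_n).$$
Pass to a subsequence along which $\tau(p)/s_n\to\varsigma\in[0,1]$. By (9), $Z_n/s_n$ converges in law to $\mathcal N(0,\varsigma^2)$. The claim follows from (10).

(ii) Keep $L$ fixed. Since $\sum_h(-1)^hw_h=0$, the ergodic theorem gives
$$T_n/n\to v_L:=2\Big\{\gamma(0)-\gamma(1)-\sum_h(-1)^hw_h\gamma(h)\Big\}.\tag{11}$$
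By dominated convergence, $v_L\to v^*$ as $L\to\infty$. Choose $L$ with $v_L>v$, and reject when $T_n>nv+n^{2/3}$. The size tends to zero by (8), and the power tends to one. ∎

### Proof of Theorem 2.2

We omit the index $\theta$ from the norms. The norm $\|\cdot\|$ is submultiplicative. Take $\theta,\delta\le(1-\rho)/4$ and put $G_n=G^0$. The constants in the terms $O(\delta)$ below do not depend on $\theta$.

*Step 1: a backward recursion.* Define
$$\mathcal P_tH(\omega)=G_t(\omega)H(1\omega)+(1-G_t(\omega))H(0\omega),$$
where $i\omega$ is the past $\omega$ with $i$ added as its most recent value. Then
$$\operatorname{var}_j\mathcal P_tH\le\operatorname{var}_{j+1}H+\operatorname{var}_jG_t\cdot\operatorname{var}_0H.\tag{12}$$
Thus $|\mathcal P_tH|\le(\theta+\rho+\delta)|H|\le\frac{1+\rho}2|H|$.

Put $\Psi^0(\omega)=\rho\omega_0/(1+\rho)$, $\Psi_{n+1}=\Psi^0$ and $\Psi_t=G_t-\mathcal P_t\Psi_{t+1}$. Then
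$$\Psi_t-\Psi^0=\frac{G_t-\rho\omega_0}{1+\rho}-\mathcal P_t(\Psi_{t+1}-\Psi^0).$$
It follows that
$$|\Psi_t-\Psi^0|\le2\delta/(1-\rho)\quad\text{for all }t.\tag{13}$$

*Step 2: separating one observation.* Let $\nu$ be a finitely supported *signed* measure on pasts, with total mass one, and write $x(\nu)=\nu(\omega_0)$. Let $Q^t_\nu$ be the signed law of $(a_t,\dots,a_n)$ obtained by giving $(a_t,a_{t-1},\dots)$ the law $\nu$ and continuing with $G_t,G_{t+1},\dots$. It is linear in $\nu$.

Suppose $0\le l<x<u\le1$, where $x=x(\nu)$. Define two signed measures of mass one,
$$\nu^u=\frac{\omega_0-l}{x-l}\,\nu,\qquad \nu^l=\frac{u-\omega_0}{u-x}\,\nu .$$
The point mass at $\omega_0\in\{0,1\}$ equals $\frac{\omega_0-l}{u-l}\mathrm{Ber}(u)+\frac{u-\omega_0}{u-l}\mathrm{Ber}(l)$. Hence
$$Q^t_\nu=\frac{x-l}{u-l}\,\mathrm{Ber}(u)\otimes Q^{t+1}_{\nu^u\mathcal P_t}+\frac{u-x}{u-l}\,\mathrm{Ber}(l)\otimes Q^{t+1}_{\nu^l\mathcal P_t}.\tag{14}$$

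The two weights are positive and sum to one. We draw $p_t\in\{u,l\}$ with these weights and move from $\nu_t$ to $\nu_{t+1}=\nu_t^{p_t}\mathcal P_t$. If this can be repeated up to $t=n$, it yields a genuine mixture of product laws, whatever the signs of the intermediate measures.

*Step 3: the choice of $l$ and $u$ for the unperturbed chain.* We have
$$2\Pi(0)=q,\quad2\Pi(q)=-\rho q,\quad2\Pi(q+\rho)=-\rho(1-q-\rho),\quad2\Pi(1)=1-q-\rho .$$
Therefore $0<x_-<q<q+\rho<x_+<1$. Also $x_->q/2$, because $x_-x_+=q/2$. Comparing the values at 0 and 1 and the leading coefficients gives
$$\Pi(q+\rho x)+\rho\Pi(x)=-\rho(1+\rho)x(1-x).\tag{15}$$

For $x$ near $\{x_-,x_+\}$, let $\xi_-<\xi_+$ be the solutions of $\Pi(\xi)=-\rho\Pi(x)$. Set
$$l=\frac{x+\xi_--q}{1+\rho},\qquad u^0=\frac{x+\xi_+-q}{1+\rho}.$$
By (15),
$$(x-l)(u^0-x)=\frac{\rho}{1+\rho}\,x(1-x).\tag{16}$$

If $x\in\{x_-,x_+\}$, then $\xi_\pm=x_\pm$ and $0<l<x<u^0<1$. The outer inequalities hold because $(2x_--q)/(1+\rho)$ and $(2x_+-q)/(1+\rho)$ are positive and sum to one. By continuity we may fix $\epsilon_0,c_0>0$ such that the four gaps in $0<l<x<u^0<1$ all exceed $2c_0$ whenever $|\Pi(x)|\le\epsilon_0$.

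*Step 4: the procedure never stops.* Call $\nu$ *good* if
$$|\Pi(x(\nu))|\le\epsilon_0\quad\text{and}\quad|\nu(H)|\le2\|H\|\ \text{ for all }H .$$
For a good $\nu$ at time $t$, take $l$ as in Step 3 and define $u$ by
$$(x-l)(u-x)=\nu\big((\omega_0-x)\Psi_t\big).\tag{17}$$
Adding a constant to $\Psi_t$ does not change the right side. So by (13) the right side is $\rho x(1-x)/(1+\rho)+O(\delta)$, and (16) gives $u=u^0+O(\delta)$. For small $\delta$, the gaps in $0<l<x<u<1$ exceed $c_0$. Since $\|\omega_0-l\|$ and $\|u-\omega_0\|$ are at most 2,
$$|\nu^u(H)|,\ |\nu^l(H)|\le4\|H\|/c_0.\tag{18}$$

We check that both successors $\nu'$ are good. By (16) and (18), their means are
$$\nu^u(G_t)=q+\rho x+\rho\frac{x(1-x)}{x-l}+O(\delta)=\xi_++O(\delta),$$
$$\nu^l(G_t)=q+\rho x-\rho\frac{x(1-x)}{u-x}+O(\delta)=\xi_-+O(\delta).$$
Thus $|\Pi(x(\nu'))|\le\rho\epsilon_0+O(\delta)\le\epsilon_0$ for small $\delta$. In particular $x(\nu')\in(0,1)$.

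For the second condition, write $H=H_1+H_2$ with $H_1(\omega)=H(\omega_0,0,0,\dots)$. Since $x(\nu')\in(0,1)$, we have $|\nu'(H_1)|\le\sup|H|$. Further, $\sup|H_2|\le\theta|H|$, and $\operatorname{var}_jH_2=\operatorname{var}_jH$ for $j\ge1$. So (12) gives $\|\mathcal P_tH_2\|\le4\theta|H|$. By (18),
$$|\nu'(H)|\le(1+16\theta/c_0)\|H\|\le2\|H\|,$$
once we take $\theta\le c_0/16$.

To start, draw the past $\omega$ at time 0 from its law. Given $\omega$, the past at time 1 equals $1\omega$ with probability $G_0(\omega)$, and $0\omega$ otherwise. For small $\delta$ we have $G_0(\omega)\in(x_-,x_+)$. This law is therefore a convex combination of the two probability measures on $\{1\omega,0\omega\}$ with means $x_-$ and $x_+$. Both are good, and we draw $\nu_1$ from them with the corresponding weights.

*Step 5: the alternating sums.* Put $Y_t=\nu_t(\omega_0-\Psi_t)$. By the definition of $\Psi_t$, and then by (17) for either value of $p_t$,
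$$Y_{t+1}=\nu_t^{p_t}(G_t-\mathcal P_t\Psi_{t+1})=\nu_t^{p_t}(\Psi_t)=\nu_t(\Psi_t)+p_t-x(\nu_t).$$
That is, $p_t=Y_t+Y_{t+1}$.

By goodness and (13), $Y_t$ is within a constant of the deterministic number $-\Psi_t(0,0,\dots)$. Hence $|Y_t-EY_t|\le C$. Since $Ep_t=Ea_t$, the sum in (4) telescopes, and (4) follows.

Finally, if $G_t=G^0$ for all $t$, every error term vanishes. Then $x_t=x(\nu_t)$ stays in $\{x_-,x_+\}$, and the construction gives (5). ∎

### Proof of Theorem 2.3

It suffices to write the alternative as a mixture over balanced vectors $p$ such that
$$V(p)=nv^*(1+o_P(1)),\qquad D(p)=o_P(nv^*).\tag{19}$$
Indeed, if $\liminf v_n/v^*>1$, then $P_p$ belongs to $H_0(v_n)$ with probability tending to one. Every test of level $\alpha$ then has power at most $\alpha+o(1)$.

If $\limsup v_n/v^*<1$, note that $\sqrt{nL}=o(nv^*)$ in all three cases. Then (8) and (10) give $T_n=nv^*(1+o_P(1))$ and $\hat\tau=o_P(nv^*)$. So the alternating test is consistent at every nominal level. At nominal level $\alpha/2$ it has level $\alpha$ for large $n$, by Proposition 2.1.

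*Case (a).* The contraction after (12) shows that the process is mixing, with geometrically decaying autocovariances. The decay is uniform over the neighborhood, so $v^*\to v^*(q,\rho)$ as $\delta\to0$. We take $\delta$ small enough that $v^*>0$.

Theorem 2.2 gives a mixture over balanced $p$. For fixed $L$, (7), (8) and (11) give
$$|V(p)/n-v_L|\le C/L+o_P(1).$$
Letting $L\to\infty$ proves the first part of (19). The second part follows from (7).

*Case (b).* By compactness, the time axis can be cut into a fixed number of intervals, on each of which (3) holds for some persistent chain. Run the construction of Theorem 2.2 on each interval, but at its last date use (14) with $l=0$ and $u=1$. This fixes the last observation. By the Markov property, the construction can then restart on the next interval.

The number of intervals is fixed, so (4) still holds. The means obey $Ea_{t+1}=q(t/n)+\rho(t/n)Ea_t$, so their total variation is bounded. Hence $p$ is balanced.

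The chain is uniformly geometrically mixing. Away from the breaks, its local laws converge to those of the corresponding stationary chains. For fixed $L$, therefore, $T_n/n$ converges in probability to the integral of their values $v_L$. We conclude as in (a).

*Case (c).* Use (5). Since $\Pi(x_t)=0$, identity (15) at $x=\mu$ gives $\operatorname{Var}x_t=-\Pi(\mu)=\rho\mu(1-\mu)$. Put $\bar Y_t=(x_t-\mu)/(1+\rho)$, so that $p_t=\mu+\bar Y_t+\bar Y_{t+1}$. Then
$$E(p_{t+1}-p_t)^2=E(\bar Y_{t+2}-\bar Y_t)^2=v^* .$$
These squared increments lie in $[0,1]$, and the maximal correlation of $(x_t)$ at lag $h$ is $\rho^h$. Hence
$$EV(p)=(n-1)v^*,\qquad\operatorname{Var}V(p)\le Cnv^*.\tag{20}$$

In (6), $O(L)$ terms are affected by the ends of the sample, and each is $O(1/L)$. The others equal $U_j^2$, where
$$U_j=\sum_t(k_{t-j}-k_{t-j-1})(-1)^t\bar Y_t.\tag{21}$$
As $EU_j^2\le C\rho L^{-2}$, we get $ED(p)\le Cn\rho L^{-2}+C$. This proves (19). ∎

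### Proof of Theorem 2.4

Let $L=n^{1/5}$, so that $\sqrt{nL}=nL^{-2}=L^3$. A centered two-state chain is an autoregression with bounded martingale innovations. By Burkholder's inequality, a linear form in such a chain has $\mathbb L^r$ norm at most $C_r$ times the Euclidean norm of its coefficients. We use this repeatedly.

**Part 1: the power of the alternating test.** Use the representation (5). Formulas (20) and (21) also hold for fixed $\rho$. Thus $V(p)=nv^*+o_P(L^3)$.

The long-run variance of $(-1)^t\bar Y_t$ is $B$. Hence $L^2EU_j^2\to B\int k'^2$, and $EU_j^4=O(L^{-4})$. Geometric mixing gives $\operatorname{Var}\sum_jU_j^2=O(nL^{-3})$. So $D(p)/L^3\to B\int k'^2$ in probability.

Also $E\sigma_t^2=\mu(1-\mu)-\operatorname{Var}p_t=F$. By mixing, $\tau^2(p)/L^6\to8F^2\int(k*k)^2$ in probability.

Let $\hat k$ be the Fourier transform of $k$. Then $K=|\hat k|^2/(2\pi)$ is a probability density, with $\int k'^2=\int\xi^2K$ and $\int(k*k)^2=2\pi\int K^2$. Apply (8), (9) and (10) conditionally on $p$. The power at $v^*-\kappa L^{-2}$ converges to
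$$\Phi\left(\frac{\int(\kappa-2B\xi^2)K(\xi)\,d\xi}{4F\sqrt\pi\,\|K\|_2}-z_\alpha\right).$$
For $K$ proportional to $(\kappa-2B\xi^2)_+$, the ratio equals
$$\frac{\|(\kappa-2B\xi^2)_+\|_2}{4F\sqrt\pi}=d(\kappa).\tag{22}$$

The kernel with $\hat k=\sqrt{2\pi K}$ is smooth and even. Multiplying it by expanding smooth even cutoffs approximates $k$ and $k'$ in $\mathbb L^2$, and $\hat k$ in $\mathbb L^4$. So (22) is approached under Assumption 2. Letting the nominal level increase to $\alpha$ proves the first assertion.

**Part 2: no test does better when $\mu=1/2$.**

*Step 1: notation.* Let $\dots,\chi^*_t,\chi_t,\chi^*_{t+1},\chi_{t+1},\dots$ be a stationary symmetric $\pm1$ Markov chain with one-step correlation $\sqrt\rho$. Call its law $P$. Then $a_t=(1+\chi_t)/2$ is the given chain. Put
$$b_t=(-1)^t\chi_t,\qquad y_t=(-1)^t\chi_t^*,\qquad c=\frac{\sqrt\rho}{1+\rho},\qquad s=\frac{1-\rho}{1+\rho}.$$
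Given $(y_t)$, the $b_t$ are independent with means $m_t=c(y_t-y_{t+1})$. Given $(b_t)$, the $y_t$ are independent with means $m_t^*=c(b_t-b_{t-1})$. Both sequences have long-run variance $s$. Direct computation gives
$$E(1-m_t^{*2})=s,\qquad m_t(1-m_t^2)=s^2m_t,\qquad F=s/4,\qquad B=c^2s/4.\tag{23}$$
The products of neighbors in the interlaced chain are iid. We call them *bonds*.

*Step 2: a perturbation that keeps conditional independence.* Fix $\kappa'>\kappa$ and $A>0$. Define $\Omega$ by $2B\Omega^2=\kappa'$, and put
$$N=\lfloor AL\rfloor,\qquad\lambda_*=\Omega^2/L^2,\qquad e_n=c^2\lambda_*/(2s).$$
Constants may now depend on $A$ and $\kappa'$. We write $O_*(\cdot)$ for a bound that holds in $\mathbb L^r(P)$ for every finite $r$.

Consider one block, with $b=(b_1,\dots,b_N)$ and $y=(y_2,\dots,y_N)$. Let $(\nabla b)_t=b_t-b_{t-1}$ for $2\le t\le N$. Let $\phi_j(t)\propto\cos(\pi j(t-1/2)/N)$, $0\le j<N$, be the orthonormal cosine basis. Then
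$$\nabla\phi_j=\sqrt{\lambda_j}\,\psi_j,\qquad\lambda_j=4\sin^2(\pi j/2N),$$
where $\psi_1,\dots,\psi_{N-1}$ form an orthonormal sine basis of $\mathbb R^{N-1}$. All entries of these vectors are $O(L^{-1/2})$.

Write $\hat b_j=\phi_j'b$ and $\hat y_j=\psi_j'y$, and set
$$\eta_j=\frac cs\Big(\sqrt{\lambda_j}-\sqrt{(\lambda_j-\lambda_*)_+}\Big),\qquad\Theta=-\sum_{j\ge1}\eta_j\hat b_j\hat y_j .$$
Completing the square gives, for all $j\ge0$,
$$e_n-c\sqrt{\lambda_j}\,\eta_j+\frac s2\eta_j^2=\frac{c^2}{2s}(\lambda_*-\lambda_j)_+.\tag{24}$$
For $j\ge1$ we have $0\le\eta_j\le(c/s)\lambda_*/\sqrt{\lambda_j}\le C/(jL)$. Consequently
$$|\Theta|\le C,\qquad\sum_j\eta_j^2=O(L^{-2}),\qquad\sum_j\big|e_n-c\sqrt{\lambda_j}\eta_j\big|=O(L^{-2}).\tag{25}$$

Write $\Theta=g'y=h'b$, with $g=-\sum\eta_j\hat b_j\psi_j$ and $h=-\sum\eta_j\hat y_j\phi_j$. Each $g_t$ and each $h_t$ is a linear form whose coefficient vector has norm $O(L^{-3/2})$. So these variables are $O_*(L^{-3/2})$, and they are always bounded by $C/L$.

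Define $\Theta_i$ in the same way on each of the $\lfloor n/N\rfloor\sim L^4/A$ consecutive blocks. Let $P'$ have density proportional to $\exp\sum_i\Theta_i$ with respect to $P$. Each $\Theta_i$ is invariant under a global change of sign, so it depends only on the bonds of block $i$. The bonds of different blocks therefore remain independent under $P'$.

The exponent is linear in $(b_t)$. So under $P'$, given $(y_t)$, the $b_t$ are still independent, with means
$$m_t'=\frac{m_t+\tanh h_t}{1+m_t\tanh h_t}=m_t+(1-m_t^2)h_t+O(h_t^2).\tag{26}$$
Here $h_t=0$ after the last complete block. Thus the law of the observations under $P'$ is a mixture of the laws $P_{p'}$, where $2p_t'-1=(-1)^tm_t'$. We write $p$ for the vector defined in the same way from $m_t$.

*Step 3: the likelihood ratio of the observations.* It equals $\prod_ie^{\Xi_i}/Ee^{\Xi_i}$, where the $\Xi_i$ are iid copies of
$$\Xi=e_nN+\sum_{t=2}^N\log(\cosh g_t+m_t^*\sinh g_t).$$
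Let $\zeta_t=1-m_t^{*2}-s$. These variables are iid, bounded and centered. We have
$$N=\sum_{j\ge0}\hat b_j^2,\qquad\sum_tg_tm_t^*=-c\sum_j\sqrt{\lambda_j}\eta_j\hat b_j^2,\qquad\sum_tg_t^2=\sum_j\eta_j^2\hat b_j^2 .$$
A Taylor expansion and (24) therefore give
$$\Xi=\frac{c^2}{2s}\sum_{j\ge0}(\lambda_*-\lambda_j)_+\hat b_j^2+\frac12\sum_tg_t^2\zeta_t+O\Big(\sum_t|g_t|^3\Big).$$
In particular $|\Xi|\le C/L$.

The last term is $O_*(L^{-7/2})$. For the middle term, note that $\sum_t\psi_i(t)\psi_j(t)\zeta_t=O_*(L^{-1/2})$, uniformly in $i$ and $j$. By Hölder's inequality the middle term is then
$$O_*\Big(\big(\textstyle\sum_j\eta_j\big)^2L^{-1/2}\Big)=O_*(L^{-5/2}\log^2L).$$

The first term involves a bounded number of indices $j$. By the central limit theorem for finite Markov chains, the corresponding $\hat b_j$ converge to independent $\mathcal N(0,s)$ variables, and their moments converge too. Hence
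$$\sum_i\operatorname{Var}\Xi_i\to d_A^2:=\frac{c^4}{2A}\sum_{j\ge0}\Big(\Omega^2-\frac{\pi^2j^2}{A^2}\Big)_+^2 .$$

Since $|\Xi|\le C/L$, we have $\log Ee^{\Xi}=E\Xi+\frac12(1+o(1))\operatorname{Var}\Xi$. By Lindeberg's theorem, the log likelihood ratio converges under $P$ to $\mathcal N(-d_A^2/2,d_A^2)$. The same expansion, applied to $2\Xi$, shows that the likelihood ratio has a bounded second moment.

*Step 4: the drift under $P'$.* In one block, put $\Delta=c(y_1h_1-y_{N+1}h_N)=O_*(L^{-3/2})$. Summation by parts, (25) and $\sum\hat y_j^2=N-1$ give
$$\sum_{t=1}^Nm_th_t=-c\sum_j\sqrt{\lambda_j}\eta_j\hat y_j^2+\Delta=-e_nN+\Delta+O_*(L^{-2}).\tag{27}$$
By (23) and (26), therefore,
$$\sum_{t=1}^Nm_t'^2=\sum_{t=1}^Nm_t^2-2s^2e_nN+O_*(L^{-3/2}).\tag{28}$$

The density $R$ of $(y_1,\dots,y_{N+1})$ under $P'$, relative to $P$, is proportional to $\prod_t(\cosh h_t+m_t\sinh h_t)$. The logarithm of this product is $\sum m_th_t+O(\sum h_t^2)$, which is always $O(1/L)$. So (27) gives
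$$R=1+\Delta-E\Delta+O_*(L^{-2}).$$

Now $\sum m_t^2=2c^2\sum(1-y_ty_{t+1})$ is a sum of iid terms, with variance $O(L)$. Its covariance with $y_1y_t$ is $O(t\rho^t)$, and the same holds at the other end of the block. The coefficients of $\Delta$ are $O(L^{-3/2})$. It follows that $\operatorname{Cov}(R,\sum m_t^2)=O(L^{-3/2})$. With (28), we obtain
$$E'\sum_{t=1}^Nm_t'^2=E\sum_{t=1}^Nm_t^2-2s^2e_nN+O(L^{-3/2}).\tag{29}$$

Return to the whole sample, and let $S=\sum_{t=2}^n(a_t-a_{t-1})^2$. Conditional independence gives
$$E'V(p')=E'S-\frac12\sum_{t=1}^nE'(1-m_t'^2)+O(1),$$
and the same identity holds without primes. We have $\operatorname{Var}_PS=O(n)$, so Step 3 and the Cauchy-Schwarz inequality give $E'S-ES=O(\sqrt n)$. Sum (29) over the blocks and use $s^2e_n=\kappa'L^{-2}$. This yields
$$E'V(p')=nv^*-\kappa'L^3+O(L^{5/2}).$$

To bound the variance, group the terms of $V(p')$ by blocks. Each group depends on the bonds of two adjacent blocks only, so the groups are 1-dependent under $P'$. Each differs by $O(1)$ from the corresponding group of $V(p)$, whose variance under $P$ is $O(L)$. By (25), the density of $P'$ on two blocks is bounded. Hence $\operatorname{Var}_{P'}V(p')=O(n)$. Since $\kappa'>\kappa$,
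$$P'\big(V(p')\le n(v^*-\kappa n^{-2/5})\big)\to1.\tag{30}$$

*Step 5: conclusion.* By (30), a test of level $\alpha$ on $H_0(v^*-\kappa n^{-2/5})$ rejects with probability at most $\alpha+o(1)$ under $P'$. By Step 3 and the Neyman-Pearson lemma, its power under $P$ is at most $\Phi(d_A-z_\alpha)+o(1)$. As $A\to\infty$, (22) and (23) give
$$d_A^2\to\frac{c^4}{4\pi}\int_{\mathbb R}(\Omega^2-\xi^2)_+^2\,d\xi=d(\kappa')^2 .$$
Letting $\kappa'\downarrow\kappa$ completes the proof. ∎

## Tables

**Table 1.** The frontier for a stationary chain with mean $1/2$, computed from (2) and (5). The imitating probability takes the three values $p_{\min}$, $1/2$ and $1-p_{\min}$.

| $\rho$ | 0.05 | 0.10 | 0.20 | $\sqrt2-1$ | 0.70 | 0.90 |
|---|---|---|---|---|---|---|
| $v^*$ | 0.0226 | 0.0409 | 0.0667 | 0.0858 | 0.0618 | 0.0237 |
| $\sqrt{v^*}$ | 0.150 | 0.202 | 0.258 | 0.293 | 0.249 | 0.154 |
| $p_{\min}$ | 0.287 | 0.213 | 0.127 | 0.045 | 0.008 | 0.001 |
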